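# The Error Floor of Compressed Wireless Federated Aggregation with Intrinsic Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), receiver noise can provide differential privacy (DP), and sparsification can fit a $d$-dimensional update into $k<d$ subcarriers. The scheme PFELS combines the two. Its worst-case aggregation error tends to $1-p$, where $p=k/d$, as the number of devices grows. We ask whether this floor comes from the sparsifier or from intrinsic privacy itself. We prove that, for every $p<1$, all intrinsically private codes, including nonlinear ones, have an error floor independent of the dimension, the number of devices and the available energy. We then construct two nonlinear codes and determine the height of the floor in terms of the dissimilarity $\kappa$ of the updates. For fixed $p$, it is $\kappa^{\min\{4p,2\}+o(1)}$ as $\kappa\to0$. As $p\to0$, it is $\min\{p,\kappa^2\}^{(2+o(1))p}$, which is $1-(2+o(1))p\ln(1/p)$ for unrestricted updates. Every linear code has error at least $1-p$, even on identical updates.

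## 1 Introduction

In each round of FL, a server needs the average of the updates held by a set of devices. With over-the-air computation (AirComp), the devices transmit together and the channel adds their signals. If each signal is small relative to the receiver noise, the sum is differentially private without any artificial noise. This is called intrinsic privacy.

Zhang, Guo, Fang and Gong [1] combine intrinsic privacy with compression. In their scheme, PFELS, all devices send the same $k$ randomly chosen coordinates. The aggregation error has a privacy term, which vanishes as devices are added, and a compression term proportional to $1-k/d$, which does not.

The compression term looks avoidable. With $n$ devices transmitting coherently, a subcarrier has a capacity of about $\ln n$ nats. A nonlinear code might therefore pack many coordinates into each subcarrier. In this paper, we ask how much of the compression error any code can remove while keeping privacy intrinsic.

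The first difficulty is to bound the received information independently of $n$, for encoders that may be discontinuous and different at every device. We do this with a self-similar population of updates. The second difficulty is that averaging different codewords can destroy their content. We design codes in which devices seldom disagree on the digits that matter.

Our contributions are the following.

- We prove a dimension-free error floor for every $k<d$ and every $n$ (Theorem 4). It extends to all $(\epsilon,\delta)$-DP codes without secret randomness when $\delta=O(1/n)$ (Corollary 1).
- We determine the exponent of the floor in the dissimilarity $\kappa$ for every compression ratio, with a transition at $p=1/2$. We also find its sharp form under strong compression (Theorem 5). The matching codes outperform every linear code, including PFELS.
- We show that, among unbiased codes for unrestricted updates, the factor $d/k$ paid by random sparsification is optimal up to a constant (Corollary 2).

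## 2 Related Work

Receiver noise has been used for privacy in AirComp by Koda et al. [2], Liu and Simeone [3] and Liang et al. [4]. These works, like [1], optimize linear transmission.

Lee et al. [5] proved lower bounds for arbitrary encoders in over-the-air statistical estimation, and noted that their uncoded scheme needs $k\ge d$. Chen et al. [6] showed that a $b$-bit secure aggregate has error at least $2^{-2b/d}$, and $\Omega(d/b)$ if it is unbiased. Applied to the channel capacity, their argument gives a bound of order $n^{-2p}$. The bounds obtained from both works vanish as $n$ grows. Other limitations of sum-based representations are known for continuous encoders [7], [8]. To our knowledge, no floor independent of $n$ was known for general codes.

On the coding side, Goldenbaum et al. [9] pack several numbers into the digits of one. This needs a per-device dynamic range that grows with $n$, which intrinsic privacy excludes. Similarity between updates is exploited in [10], [11], where every device has its own bit budget.

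Several of our tools are borrowed. Geometrically weighted superpositions appear in the sparse recovery bound of Do Ba et al. [12]; see also [13], [14]. Lemma 1 adapts Ball's methods for sections of the cube [15]. The codes use digit interleaving [16], randomly shifted grids [17], exponential perturbations [18], random spherical codebooks [19] and $\ell_1$ decoding [20], [21].

## 3 Preliminaries

**Table 1: Main notation.**

| Notation | Definition |
|---|---|
| $n,\ d,\ k$ | Numbers of devices, coordinates and subcarriers |
| $p=k/d$ | Compression ratio |
| $\mathbb B$ | Euclidean unit ball of $\mathbb R^d$ |
| $x_i,\ \bar x$ | Normalized update of device $i$, and the average update |
| $\kappa$ | Dissimilarity bound |
| $\mu$ | Ratio of signal bound to noise standard deviation |
| $c_\mu$ | $12\sqrt{1+\mu^2}$ |

Entropy $h$ and mutual information $I(\cdot\,;\cdot)$ are in nats. Unmarked norms are Euclidean.

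**Definition 1 (Client-level DP).** A mechanism is $(\epsilon,\delta)$-DP if $P(O)\le e^\epsilon P'(O)+\delta$ for every event $O$, whenever $P$ and $P'$ are its output laws on two inputs that differ by the presence of one device.

We use two classical results.

**Theorem 1 (Geometric Brascamp–Lieb inequality [15]).** Let $e_j\in\mathbb R^k$ be unit vectors and $c_j>0$, with $\sum_jc_je_je_j^\top=I$. For integrable $g_j\ge0$,
$$\int_{\mathbb R^k}\prod_j g_j(\langle e_j,y\rangle)^{c_j}\,dy\le\prod_j\Big(\int_{\mathbb R}g_j\Big)^{c_j}.$$

**Theorem 2 (Kashin [20]).** For each $\xi\in(0,1)$ there is $C_0\ge1$ with the following property. For all large $d$, some matrix $A$ with at most $\xi d$ orthonormal rows satisfies $\|e\|\le C_0\|e\|_1/\sqrt d$ for every $e\in\ker A\subset\mathbb R^d$.

## 4 Model and Privacy Goal

### 4.1 Wireless Communication Model

We consider one round of the model in [1]. After clipping and rescaling, device $i$ holds $x_i\in\mathbb B$. The channel gains are known, so we absorb them and the noise level into the encoders.

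A *code* consists of a shared seed $W$, independent of the updates, measurable encoders $\phi_i$ with values in $\mathbb R^k$, and a decoder $\hat x(Y,W)$. The server receives
$$Y=\sum_{i=1}^n\phi_i(x_i,W)+Z,\qquad Z\sim\mathcal N(0,I_k).$$

We measure dissimilarity by
$$\operatorname{var}(x)=\frac1n\sum_i\|x_i-\bar x\|^2.$$
The condition $\operatorname{var}(x)\le\kappa^2$ is the bounded dissimilarity assumption of [1] with $\gamma=1$, applied to updates. Taking $\kappa=1$ imposes no restriction.

### 4.2 Adversarial Model and Privacy Goal

The server follows the protocol and observes $(Y,W)$.

**Definition 2 (Intrinsic privacy).** A code is *$\mu$-intrinsic* if $\|\phi_i(x,w)\|\le\mu$ for all $i,x,w$.

This is the sensitivity condition used in [1], where $\mu=\beta^t\eta\tau C_1/\sigma_0$. We impose no further power limit. Our lower bounds for these codes also allow secret randomization, since the secret coins can be revealed as part of $W$.

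For $\kappa\in(0,1]$, the optimal error is
$$R_n(d,k,\kappa)=\inf_{\mu\text{-intrinsic codes}}\ \sup_{\operatorname{var}(x)\le\kappa^2}\mathbb E\|\hat x-\bar x\|^2.$$
We write $R(p,\kappa)$ for the limit of $R_n(d,\lfloor pd\rfloor,\kappa)$ as $n\to\infty$ and then $d\to\infty$, with $\mu$ fixed. Every statement about $R$ holds for both the upper and the lower iterated limit.

PFELS sends $\mu Ax_i$, where $A$ selects $k$ random coordinates, and outputs $A^\top Y/(n\mu)$. Its error is
$$(1-p)\|\bar x\|^2+\frac{k}{n^2\mu^2}.\tag{1}$$

No code with affine encoders has worst-case error below $1-p$, for any decoder and any $\kappa$. To see this, give all devices the same uniformly random unit vector. Given $W$, the output depends on it only through a projection of rank at most $k$. The orthogonal component is conditionally symmetric and has mean square at least $1-p$.

## 5 Nonlinear Aggregation with Intrinsic Privacy

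Both of our codes transmit integers, and the server rounds their averages. If few devices disagree, rounding returns the integers that $\bar x$ itself would have produced. Both codes use the value of $\kappa$.

### 5.1 The Index Code

This code is intended for small $p$. Fix $\xi\in(0,1/100)$ and set
$$t=\min\{p,\kappa^2\},\quad \zeta=t^\xi,\quad m=\lceil1/p\rceil,\quad D=(t\zeta^{-34})^{2/m},\quad\alpha=1-D.$$

**Algorithm 1: Index code.**

1. The seed supplies a uniform rotation $U$ of $\mathbb R^{mk}$ and $M_0=\lceil\zeta^{32}/t\rceil$ independent uniform unit vectors $g_l\in\mathbb R^m$.
2. List the vectors $\sqrt\alpha\,r g_l$, over all $l$ and all $r\in\zeta\mathbb Z\cap[0,1/\zeta]$, as $c_1,\dots,c_M$. The seed also supplies independent standard exponentials $E_1,\dots,E_M$.
3. Define $G_j(z)=2\langle c_j,z\rangle-\|c_j\|^2$ and $J(z)=\arg\max_j\,[G_j(z)+\alpha\zeta^2E_j]$.
4. Device $i$ pads $x_i$ with zeros and splits $\sqrt k\,Ux_i$ into $k$ blocks $z_i^s\in\mathbb R^m$. On subcarrier $s$ it sends $\mu J(z_i^s)/(M\sqrt k)$.
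5. The server rounds $M\sqrt k\,Y_s/(n\mu)$ to the nearest index $\hat J_s$. It outputs the first $d$ coordinates of $U^\top(c_{\hat J_1},\dots,c_{\hat J_k})/\sqrt k$.

The exponentials give the winning codeword a margin, so that nearby updates choose the same index.

### 5.2 The Digit Code

This code is intended for small $\kappa$. Fix positive integers $a,b$ with $q=a/b<p$ and $b\ne2a$. Pad the updates so that $b$ divides $d$. Take $A$ and $C_0$ from Theorem 2 with $\xi=(p-q)/2$. A range $T$ and a depth $\ell_0$ are specified in Appendix D.

A *level-$\ell$ cell* is a dyadic cube of side $2^{-a\ell}$ in $[0,1)^b$. It takes $ab$ bits to locate such a cell inside its parent. Split these bits into $a$ groups of $b$ bits. For $j\le a$, let $\Lambda_j(u)$ be the $\ell_0$-digit integer in base $2^b$ whose $\ell$-th most significant digit is the $j$-th group of the level-$\ell$ cell of $u$. Thus $\Lambda(u)$ identifies the level-$\ell_0$ cell of $u$.

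**Algorithm 2: Digit code.**

1. Device $i$ splits $z_i=\sqrt d\,x_i$ into blocks $z_i^s\in\mathbb R^b$. The seed supplies independent uniform shifts $S^s\in[0,1)^b$.
2. For each block, the device sends $\Lambda\big((z_i^s/T+S^s)\bmod1\big)$, scaled by $\mu2^{-b\ell_0}/\sqrt{2k}$, on $a$ subcarriers. It also sends $\mu Ax_i/\sqrt2$.
3. The server rounds the averaged integers of each block, within their range, to obtain a cell. It maps a point of that cell back to $[-T/2,T/2)^b$. These blocks form $\tilde z$.
4. Let $y$ be the remaining received symbols, multiplied by $\sqrt{2d}/(n\mu)$. The server finds $\hat z$ minimizing $\|z-\tilde z\|_1$ subject to $Az=y$. It outputs the projection of $\hat z/\sqrt d$ onto $\mathbb B$.

The code uses at most $(p+q)d/2$ subcarriers, which fits the budget for large $d$. Step 4 repairs the few blocks on which rounding fails.

## 6 Privacy and Error Analysis

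### 6.1 Privacy Analysis

Both codes are $\mu$-intrinsic by construction. They therefore have the standard guarantee of the Gaussian mechanism, whether or not the dissimilarity bound holds.

**Theorem 3.** A $\mu$-intrinsic code is $\big(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\,\delta\big)$-DP for every $\delta\in(0,1)$.

*Proof.* Given $W$, removing a device shifts a standard Gaussian by a vector of length $s\le\mu$. The privacy loss has law $\mathcal N(s^2/2,s^2)$. Apply the Gaussian tail bound. ∎

### 6.2 Error Floor of All Codes

Fix $\lambda\in(0,1)$ and a distribution $\nu$ on $\mathbb B$. The *geometric population* is generated as follows.

- Draw $\theta_0,\theta_1,\dots$ and $\omega_1,\dots,\omega_n$ independently from $\nu$.
- Give each device an independent label $L_i$. It equals $\ell\ge0$ with probability $w_\ell=(1-\lambda)^2\lambda^\ell$, and equals $*$ with probability $\lambda$.
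- Set $x_i=\theta_\ell$ if $L_i=\ell$, and $x_i=\omega_i$ if $L_i=*$.

Note that $\Pr(L_i\ne0)\le2\lambda$. The groups $1,2,\dots$ form a copy of the groups $0,1,\dots$, scaled by $\lambda$. The devices labeled $*$ mask the fluctuations caused by unequal encoders. The first lemma quantifies this masking without any dependence on $n$.

**Lemma 1 (Entropy of a Signed Sum).** Let $u_1,\dots,u_n\in\mathbb R^k$ be independent random vectors with $\|u_i\|\le\mu$. Let $s_i$ be uniform signs, independent of each other, of the $u_i$ and of $Z$. With $Q=I+\sum_i\mathbb Eu_iu_i^\top$,
$$h\Big(\sum_is_iu_i+Z\ \Big|\ u_1,\dots,u_n\Big)\ge\frac12\ln\det(2\pi eQ)-\frac k2\ln\big(12(1+\mu^2)\big).$$

*Proof.* See Appendix A. ∎

**Lemma 2 (Information per Subcarrier).** For every $n,\nu,\lambda$ and every $\mu$-intrinsic code, the geometric population satisfies
$$I(\theta_0;Y,W)\le k\ln(c_\mu/\lambda).$$

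*Proof.* See Appendix B. ∎

Thus a dissenting fraction of order $\lambda$ limits each subcarrier to $\ln(1/\lambda)+O(1)$ nats about the majority update, however many devices take part. Define
$$F(p,\mu)=\frac{(1-p)^2}{3}\Big(\frac{p}{7c_\mu}\Big)^{2p/(1-p)},\qquad a_d=(4d)^{-1/(2d)}.$$

**Theorem 4 (Error Floor).** Let $1\le k<d$ and $\kappa\in(0,1]$. For every $n\ge1$,
$$R_n(d,k,\kappa)\ge\kappa^2F(p,\mu).\tag{2}$$
Moreover, for every $0<\lambda\le\kappa^2/16$,
$$\liminf_{n\to\infty}\sqrt{R_n(d,k,\kappa)}\ge a_d(\lambda/c_\mu)^p-4\lambda.\tag{3}$$

*Proof.* We may assume $\hat x\in\mathbb B$. Take $\nu$ uniform on $\mathbb B$, and let $\mathcal E=\mathbb E\|\hat x-\theta_0\|^2$. Whenever $I(\theta_0;Y,W)\le k\ln(c_\mu/\lambda)$, the Gaussian maximum entropy bound gives
$$\ln\operatorname{vol}(\mathbb B)-k\ln(c_\mu/\lambda)\le\frac d2\ln\frac{2\pi e\,\mathcal E}{d}.$$
For $d\ge2$, Stirling's formula gives $\operatorname{vol}(\mathbb B)\ge(4d)^{-1/2}(2\pi e/d)^{d/2}$. Hence
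$$\sqrt{\mathcal E}\ge a_d(\lambda/c_\mu)^p.\tag{4}$$

In the geometric population, let $f$ be the fraction of devices with $L_i\ne0$. Then
$$\|\bar x-\theta_0\|\le2f,\qquad\operatorname{var}(x)\le4f,\qquad\mathbb Ef^2\le4\lambda^2+2\lambda/n.\tag{5}$$
If $\lambda\le\kappa^2/16$, then $\operatorname{var}(x)\le\kappa^2$ with probability tending to one. The squared error never exceeds $4$. So (4), (5) and the triangle inequality in $L^2$ prove (3).

For (2), first take $\kappa=1$. We claim that, for all $n$ and all $\lambda\in(0,1)$,
$$\sqrt{R_n(d,k,1)}\ge a_d\big[(\lambda/c_\mu)^p-7\lambda\big].\tag{6}$$
If $n>12/\lambda$, then (5) bounds the $L^2$ norm of $\bar x-\theta_0$ by $4.1\lambda$. This is at most $7a_d\lambda$, since $a_d\ge8^{-1/4}$, and (6) follows from (4).

If $n\le12/\lambda$, give $\theta_0$ to every device instead. The Gaussian capacity bound yields
$$I(\theta_0;Y,W)\le\tfrac k2\ln(1+n^2\mu^2/k)\le k\ln(c_\mu/\lambda).$$
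So (4) applies with $\bar x=\theta_0$, and (6) holds again.

Now choose $\lambda=c_\mu\big(p/(7c_\mu)\big)^{1/(1-p)}\le p/7$. Then $7\lambda=p(\lambda/c_\mu)^p$. Since $a_d^2>1/3$, (6) gives $R_n(d,k,1)\ge F(p,\mu)$. Finally, all inputs in $\kappa\mathbb B$ satisfy $\operatorname{var}(x)\le\kappa^2$, so rescaling proves (2). ∎

By (1), the error tends to zero when $k=d$. Vanishing error is therefore possible exactly when $k\ge d$.

The amplitude bound in Definition 2 can be replaced by DP itself.

**Corollary 1 (Codes without Secret Randomness).** Consider a code with unrestricted amplitudes whose view $(Y,W)$ is $(\epsilon,\delta)$-DP. Put $\mu=\sqrt{8(1+\epsilon)}$ and $F=F(p,\mu)$. If $k<d$ and $0<\delta\le F/16$, its worst-case error on $\mathbb B^n$ is at least
$$\frac F2\min\Big\{1,\frac{F}{32n\delta}\Big\}^2.$$

*Proof.* Fix the updates and a device $i$, and let $s=\|\phi_i(x_i,W)\|$. Consider the event that $s>\mu$ and $Y$ is closer to its conditional mean with device $i$ than to its conditional mean without it. With $\Phi$ the standard normal distribution function, DP gives
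$$\delta\ge\mathbb E\,\mathbf 1_{\{s>\mu\}}\big[1-(1+e^\epsilon)\Phi(-s/2)\big]\ge\tfrac12\Pr(s>\mu).$$
The last step uses $\Phi(-s/2)\le\frac12e^{-s^2/8}$.

Let $n'=\min\{n,\lfloor F/(16\delta)\rfloor\}$, and fix all but $n'$ updates at zero. The signals of the fixed devices are functions of $W$. If the original error is $\mathcal E$, projecting $(n/n')\hat x$ onto $\mathbb B$ gives an $n'$-device code with error at most $(n/n')^2\mathcal E$.

Replace every signal of norm above $\mu$ by zero. This adds at most $4\cdot2n'\delta\le F/2$ to the error. Theorem 4 now gives $(n/n')^2\mathcal E\ge F/2$. ∎

*Remark.* DP alone does not cause the floor, as known tools show. Let device $i$ draw secret bits with means $(2+x_{ij})/4$, as in [22], and pack them into one integer in base $n+1$, as in [9]. For fixed $d$ and $\epsilon$, the digit sums are $(\epsilon,1/n)$-DP for large $n$, by the binomial noise that they contain [22], [23]. At large amplitude, a single subcarrier then gives error $O(d/n)$. Artificial randomness can thus buy bandwidth with energy, whereas intrinsic privacy cannot.

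**Corollary 2 (Unbiased Codes).** If a $\mu$-intrinsic code satisfies $\mathbb E\hat x=\bar x$ on all of $\mathbb B^n$, then
$$\sup_x\mathbb E\|\hat x\|^2\ge\frac1{32\,p\ln(2c_\mu)}.$$

*Proof.* Use Lemma 2 with $\lambda=1/2$ and $\nu$ uniform on $\{\pm d^{-1/2}\}^d$. Let $\hat\theta=\mathbb E[\theta_0\mid Y,W]$. The coordinates of $\theta_0$ are independent, so applying Pinsker's inequality to each gives $\mathbb E\|\hat\theta\|^2\le2p\ln(2c_\mu)$. Unbiasedness gives $\mathbb E\langle\hat x,\hat\theta\rangle=\mathbb E\langle\bar x,\theta_0\rangle=1/4$. Apply Cauchy–Schwarz. ∎

The PFELS estimate divided by $p$ is unbiased, and its worst-case second moment tends to $1/p$. It is therefore order-optimal in this class.

### 6.3 Error of the Proposed Codes

**Lemma 3 (Index Code).** For each $\xi\in(0,1/100)$ there is $p_0>0$ such that the following holds for all $p=k/d\le p_0$ and all $\kappa\in(0,1]$. If $t=\min\{p,\kappa^2\}$ and $n\mu\ge\sqrt k/t$, then
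$$R_n(d,k,\kappa)\le t^{2p(1-36\xi)}.$$

*Proof.* See Appendix C. ∎

For $\kappa=1$, the condition reads $n\mu\ge\sqrt{d/p}$. The gain therefore needs only polynomially many devices.

**Lemma 4 (Digit Code).** Let $0<q<p<1$, with $q$ rational and $q\ne1/2$. There is $C=C(p,q)$ such that $R(p,\kappa)\le C\kappa^{\min\{4q,2\}}$ for all $\kappa\in(0,1]$.

*Proof.* See Appendix D. ∎

## 7 Optimal Error under Intrinsic Privacy

We now combine the two sides.

**Theorem 5 (Height of the Floor).** Fix $\mu>0$.

(a) For each $p\in(0,1)$ and $\xi>0$ there are $c,C>0$ such that, for all $\kappa\in(0,1]$,
$$\begin{aligned}c\,\kappa^{4p}&\le R(p,\kappa)\le C\kappa^{4p-\xi}&&\text{if }p\le1/2,\\ c\,\kappa^2&\le R(p,\kappa)\le C\kappa^2&&\text{if }p>1/2.\end{aligned}$$

(b) As $p\to0$, uniformly in $\kappa\in(0,1]$,
$$R(p,\kappa)=\min\{p,\kappa^2\}^{(2+o(1))p}.$$
In particular, $1-R(p,1)\sim2p\ln(1/p)$.

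*Proof.* (a) The lower bound $c\kappa^2$ is (2). Taking $\lambda=\kappa^2/16$ in (3) gives $c\kappa^{4p}$ for small $\kappa$, and monotonicity in $\kappa$ covers the rest. For the upper bounds, apply Lemma 4. Take $q$ close to $p$ if $p\le1/2$, and $q\in(1/2,p)$ otherwise.

(b) Lemma 3 gives the upper bound. For the lower bound, put $t=\min\{p,\kappa^2\}$ and $\lambda=t/16$. For small $p$,
$$\frac{4\lambda}{(\lambda/c_\mu)^p}\le\frac p4\Big(\frac{16c_\mu}{p}\Big)^p\le\frac p2.$$
Since $a_d\to1$ and $1-p/2\ge2^{-p}$, (3) yields $R(p,\kappa)\ge\big(t/(32c_\mu)\big)^{2p}$. This equals $t^{(2+o(1))p}$ uniformly, because $t\le p$. ∎

The experiments in [1] use $p=0.3$ and $p=0.5$. At these ratios, linear codes have worst-case error at least $0.7$ and $0.5$, for every $\kappa$. The optimal errors are $\kappa^{1.2+o(1)}$ and $\kappa^{2+o(1)}$. Between $p=1/2$ and $p=1$, additional subcarriers change only the constant. Under strong compression, the best code improves on the trivial error $1$ by about $2\ln(1/p)$ times as much as PFELS does, with no assumption on the updates.

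## 8 Conclusion

We have shown that compression under intrinsic privacy always leaves an error floor. Its height is governed by the disagreement between devices, and nonlinear codes attain it in the two regimes of Theorem 5. The results concern one aggregation round, and we make no claim about training accuracy. The constants are not optimized. It remains open whether the slack $\xi$ in Theorem 5(a) can be removed, and what the exact floor is at fixed $p$ and $\kappa$.

## Appendix A: Proof of Lemma 1

Write $S=\sum_is_iu_i$. For an independent $Z'\sim\mathcal N(0,P)$, data processing gives $I(S;S+Z)\ge I(S;S+Z+Z')$. Equivalently,
$$h(S+Z)\ge h(S+Z+Z')-\tfrac12\ln\det(I+P).\tag{7}$$

**Step 1: Fixed vectors of norm at most one.** Discard zero vectors, and put
$$B=I+\sum_iu_iu_i^\top,\qquad c_i=u_i^\top B^{-1}u_i,\qquad P=\sum_ic_iu_iu_i^\top.$$
We have $\sum_ic_i+\operatorname{tr}B^{-1}=k$. Hence $\operatorname{tr}P\le k$ and $\det(I+P)\le2^k$.

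Let $e_i=B^{-1/2}u_i/\sqrt{c_i}$, and let $B^{-1}=\sum_jb_jf_jf_j^\top$ be a spectral decomposition. The vectors $e_i$ and $f_j$ have unit length, and
$$\sum_ic_ie_ie_i^\top+\sum_jb_jf_jf_j^\top=I.$$
Apply Fourier inversion, with the frequency written as $B^{-1/2}y$. The density of $S+Z+Z'$ is at most
$$\frac{1}{(2\pi)^k\sqrt{\det B}}\int\prod_ig_i(\langle e_i,y\rangle)^{c_i}\prod_j\big(e^{-\langle f_j,y\rangle^2/2}\big)^{b_j}\,dy,$$
where $g_i(r)=|\cos(\sqrt{c_i}\,r)|^{1/c_i}e^{-c_ir^2/2}$.

We have $\cos r\le e^{-r^2/2}$ for $|r|\le\pi/2$. By Poisson summation, $\sum_{l\in\mathbb Z}e^{-(r+l\pi)^2/2}$ is largest at $r=0$, where it is less than $1.02$. Folding the line onto one period gives
$$\int g_i=c_i^{-1/2}\int|\cos r|^{1/c_i}e^{-r^2/2}\,dr\le1.02\sqrt{2\pi}.$$
By Theorem 1, the density is at most $1.02^k\det(2\pi B)^{-1/2}$. The entropy is at least minus the logarithm of this bound. Using (7) and $2e(1.02)^2<6$, we get
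$$h(S+Z)\ge\tfrac12\ln\det(2\pi eB)-\tfrac k2\ln6.\tag{8}$$

**Step 2: Random vectors of norm at most one.** The matrix $B_i=B-u_iu_i^\top$ is independent of $u_i$, and $B^{-1}\preceq B_i^{-1}\preceq I$. With $r_i=u_i^\top B_i^{-1}u_i\le1$, the Sherman–Morrison formula gives $c_i=r_i/(1+r_i)\ge r_i/2$. Therefore
$$\mathbb E\operatorname{tr}(B^{-1}Q)\le\mathbb E\Big[\operatorname{tr}B^{-1}+\sum_ir_i\Big]\le2k.$$
The AM–GM and Jensen inequalities give $\mathbb E\ln\det B\ge\ln\det Q-k\ln2$. Averaging (8) yields
$$h(S+Z\mid u_1,\dots,u_n)\ge\tfrac12\ln\det(2\pi eQ)-\tfrac k2\ln12.$$

**Step 3: General $\mu$.** Conditionally on the $u_i$, (7) with $P=\mu^2I$ gives $h(S+Z)\ge h(S/\sqrt{1+\mu^2}+Z)$. Apply Step 2 to the vectors $u_i/\sqrt{1+\mu^2}$, and use $I+(Q-I)/(1+\mu^2)\succeq Q/(1+\mu^2)$. ∎

## Appendix B: Proof of Lemma 2

The seed is independent of the population, so we fix its value. Let $\psi_i=\phi_i-\mathbb E_\nu\phi_i$. After subtracting a constant, $Y=\sum_i\psi_i(x_i)+Z$. Define
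$$v=\sum_i\psi_i,\qquad\Sigma=\sum_i\mathbb E_\nu\psi_i\psi_i^\top,\qquad K=I+\lambda\Sigma,$$
$$V=\sum_{\ell\ge0}w_\ell v(\theta_\ell),\qquad V'=\sum_{\ell\ge1}w_\ell v(\theta_\ell),\qquad Y'=\sum_{i:L_i\ne0}\psi_i(x_i)+Z.$$
Let $\Theta=(\theta_\ell)_{\ell\ge0}$, $L=(L_i)_i$ and $\mathcal A=\{i:L_i=0\}$. Let $N\sim\mathcal N(0,K)$ be independent of everything else.

Given $\Theta$, the devices are independent, and $Y$ and $Y'$ have means $V$ and $V'$. Each $x_i$ has law $\nu$ given its label. Bounding conditional covariances by second moments and averaging over $\Theta$, we obtain
$$\operatorname{Cov}(Y-V)\preceq I+\Sigma\preceq K/\lambda^2,\qquad\operatorname{Cov}(Y'-V')\preceq I+2\lambda\Sigma\preceq2K.\tag{9}$$

For random vectors $S,T$ and side information $C$, the chain rule gives
$$h(S\mid C)-h(T\mid C)\le h(S-T)-h(T\mid S,C).\tag{10}$$
All entropies below are finite, since each vector is a bounded term plus a nondegenerate Gaussian.

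**Step 1: Comparison of $Y$ with $V$.** Use (10) with $S=Y$, $T=V+N/\lambda$ and no side information. Since $h(T\mid S)\ge h(N/\lambda)$, (9) gives
$$h(Y)\le h(V+N/\lambda)+\tfrac k2\ln2.\tag{11}$$

**Step 2: Self-similarity.** Since $w_{\ell+1}=\lambda w_\ell$, the vector $V'$ has the law of $\lambda V$. Hence
$$h(V+N/\lambda)=h(V'+N)+k\ln(1/\lambda).\tag{12}$$

**Step 3: Comparison of $V'$ with $Y'$.** Use (10) with $S=V'+N$, $T=Y'$ and $C=\mathcal A$. Here $S$ is independent of $\mathcal A$, and $h(T\mid S,\mathcal A)\ge h(Y'\mid\Theta,L)$. By (9),
$$h(V'+N)-h(Y'\mid\mathcal A)\le\tfrac12\ln\det(2\pi e\cdot3K)-h(Y'\mid\Theta,L).$$

Generate $\omega_i$ by using a uniform sign $s_i$ to choose between two independent samples $\omega_i^\pm$ from $\nu$. Put
$$u_i=\tfrac12\mathbf 1_{\{L_i=*\}}\big(\phi_i(\omega_i^+)-\phi_i(\omega_i^-)\big).$$
These vectors are independent and have norm at most $\mu$. Also, $I+\sum_i\mathbb Eu_iu_i^\top=I+\lambda\Sigma/2\succeq K/2$.

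Given $\Theta$, $L$ and all $\omega_i^\pm$, the vector $Y'$ is a translate of $\sum_is_iu_i+Z$. Lemma 1 therefore gives
$$h(Y'\mid\Theta,L)\ge\tfrac12\ln\det(2\pi eK)-\tfrac k2\ln\big(24(1+\mu^2)\big).$$
Consequently,
$$h(V'+N)\le h(Y'\mid\mathcal A)+\tfrac k2\ln\big(72(1+\mu^2)\big).\tag{13}$$

**Step 4: Combining the bounds.** The difference $Y-Y'$ is a function of $(\theta_0,\mathcal A)$, and $\theta_0$ is independent of $(Y',\mathcal A)$. So $h(Y\mid\theta_0)\ge h(Y'\mid\mathcal A)$. Adding (11)–(13) gives
$$I(\theta_0;Y)\le k\ln(1/\lambda)+\tfrac k2\ln\big(144(1+\mu^2)\big)=k\ln(c_\mu/\lambda).\qquad∎$$

## Appendix C: Proof of Lemma 3

All constants in $O(\cdot)$ below are absolute. Since $t\le p$, we can choose $p_0$ so that $\zeta$ is as small as needed and $12\ln(1/t)\le1/\zeta$. The definitions then give
$$M\le4\zeta^{30}/t\le1/t,\qquad \frac t4\le\frac1{2m}\le\alpha\le2p\ln(1/t)\le\frac p\zeta.\tag{14}$$

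The expected error is at most the average of the $k$ expected block errors. Fix a block, drop its superscript, and let $\bar z$ be the average of the $z_i$. Rotation invariance gives
$$\mathbb E\|\bar z\|^2=\|\bar x\|^2,\qquad\mathbb E\|\bar z\|^4\le2,\qquad\mathbb E\|z_i-\bar z\|^2=\|x_i-\bar x\|^2.$$
The block error is
$$\mathbb E\|\bar z-c_{\hat J}\|^2=\|\bar x\|^2-\mathbb EG_{\hat J}(\bar z).\tag{15}$$

**Step 1: Size of the scores.** For a unit vector $e$, we have $\Pr(|\langle g_l,e\rangle|>s)\le2e^{-ms^2/2}$. At $s=\sqrt\alpha/\zeta$ this is at most $2t^3$. So, for any $y$ independent of the codebook,
$$\max_j|\langle c_j,y\rangle|\le\alpha\zeta^{-2}\|y\|\quad\text{with probability at least }1-2t^2.\tag{16}$$
Also, $\mathbb E\max_l\langle g_l,e\rangle^2\le\alpha\zeta^{-2}+2t^2\le2\alpha\zeta^{-2}$. Hence $G^*=\max_j|G_j(\bar z)|$ satisfies
$$\|G^*\|_{L^2}\le4\alpha\zeta^{-2}.\tag{17}$$

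**Step 2: Quality of the codeword of $\bar z$.** Project $g_l$ onto a plane containing $e$. The squared length of the projection exceeds $\alpha$ with probability $D^{(m-2)/2}\ge t\zeta^{-34}$. Its angle is uniform and independent of its length. Thus
$$\Pr\big(\langle g_l,e\rangle\ge\sqrt\alpha\cos\zeta\big)\ge t\zeta^{-33}/\pi.$$
Some $l$ satisfies this inequality, except with probability $e^{-1/(\pi\zeta)}\le\pi\zeta$.

Take $e$ in the direction of $\bar z$. If such an $l$ exists and $\|\bar z\|\le1/\zeta$, let $r$ be the largest grid radius not exceeding $\|\bar z\|$. The corresponding score is at least
$$\alpha\big(2r\|\bar z\|\cos\zeta-r^2\big)\ge\alpha\big((1-\zeta^2)\|\bar z\|^2-\zeta^2\big).$$
In all other cases the best score is nonnegative, since $0$ is a codeword. Moreover, $\mathbb E\|\bar z\|^2\mathbf 1_{\{\|\bar z\|>1/\zeta\}}\le2\zeta^2$. The perturbation costs at most $\alpha\zeta^2\,\mathbb E\max_jE_j\le\alpha\zeta^2(1+\ln M)\le\alpha\zeta$. Therefore
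$$\mathbb EG_{J(\bar z)}(\bar z)\ge\alpha\|\bar x\|^2-O(\alpha\zeta).\tag{18}$$

**Step 3: The case $\operatorname{var}(x)\le t\zeta^{-4}$.** For all real $s$ and all $r\ge0$, we have $\Pr(E_j>s+r)\ge e^{-r}\Pr(E_j>s)$. Condition on everything except $E_j$, and sum over the possible winners $j$. This shows that the winner at $\bar z$ leads by more than $\alpha\zeta^8$ with probability at least $1-\zeta^6$.

Call device $i$ *close* if $\|z_i-\bar z\|\le\zeta^{10}/4$ and the inequality in (16) holds for $y=z_i-\bar z$. Each score of a close device differs from the score at $\bar z$ by at most $\alpha\zeta^8/2$. On the margin event, every close device therefore sends $J(\bar z)$.

The expected fraction of devices that are not close is at most
$$16\zeta^{-20}\operatorname{var}(x)+2t^2\le18t\zeta^{-24}.$$
By Markov's inequality and (14), this fraction is below $1/(4M)$, except with probability $288\zeta^6$. When both events hold, the average index is within $1/4$ of $J(\bar z)$.

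The noise on the average index has standard deviation $M\sqrt k/(n\mu)\le4\zeta^{30}$. Hence $\Pr(\hat J\ne J(\bar z))=O(\zeta^6)$. By (17) and Cauchy–Schwarz, this event costs $O(\alpha\zeta)$. So (15) and (18) bound the block error by $D+O(\alpha\zeta)$.

**Step 4: The case $\operatorname{var}(x)>t\zeta^{-4}$.** Here $t<\kappa^2$, so $t=p$. By (14),
$$\|\bar x\|^2\le1-\operatorname{var}(x)\le1-\alpha\zeta^{-3}.$$
Whatever index is decoded, (15) and (17) bound the block error by $1-\alpha\zeta^{-3}+4\alpha\zeta^{-2}\le D$.

**Step 5: The exponent.** We have $\zeta/D\le t^{\xi-2p}$, which tends to zero uniformly as $p\to0$. For small $p_0$, the error in both cases is therefore at most
$$D\big(1+\xi(1-D)\big)\le D^{1-\xi}.$$
Since $1/m\ge(1-\xi)p$ for $p\le\xi$, this is at most $t^{2p(1-36\xi)}$. ∎

## Appendix D: Proof of Lemma 4

Set $\beta=1/(64C_0^2)$, $T=\sqrt{17b/\beta}$ and $\gamma=\max\{a,b/2\}$. Let $\ell_0$ be the largest integer with
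$$16b\,2^{b/2}\kappa\,2^{\gamma\ell_0}\le\beta.$$
Since $R\le1$, we may assume that $\kappa$ is small enough that $\ell_0\ge3$. The resolution of the code is
$$\Delta=T2^{-a\ell_0}=O\big(\kappa^{\min\{2q,1\}}\big).$$

**Step 1: Most blocks are good.** Let $\bar z=\sqrt d\,\bar x$. Call block $s$ *regular* if
$$\|\bar z^s\|\le T/4\qquad\text{and}\qquad\frac1n\sum_i\|z_i^s-\bar z^s\|^2\le T^2\kappa^2.$$
At most $17d/T^2$ blocks are irregular, and they contain at most $\beta d$ coordinates.

Put $\rho_\ell=2\kappa\,2^{b(\ell_0-\ell+1)/2}$ and $\bar u=(\bar z^s/T+S^s)\bmod1$. Call the block *interior* if, for each $1\le\ell\le\ell_0$, the point $\bar u$ is farther than $\rho_\ell$ from the boundary of its level-$\ell$ cell. Since $\bar u$ is uniform, this fails with probability at most
$$\sum_{\ell=1}^{\ell_0}2b\rho_\ell2^{a\ell}\le16b\,2^{b/2}\kappa\,2^{\gamma\ell_0}\le\beta.$$
Here we summed a geometric series, using $|a-b/2|\ge1/2$.

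The shifts are independent. By Hoeffding's inequality, at most a fraction $2\beta$ of the blocks are not interior, except with probability $e^{-2\beta^2d/b}$. Call a block *good* if it is regular and interior. Outside the exceptional event, the set $\mathcal S$ of coordinates in the other blocks has size at most $3\beta d\le d/(16C_0^2)$.

**Step 2: Good blocks are decoded.** In a good block, let $u_i=(z_i^s/T+S^s)\bmod1$. Suppose that $u_i$ and $\bar u$ first fall in different cells at a level $\ell\le\ell_0$. Then $\|z_i^s-\bar z^s\|\ge T\rho_\ell$, and the first $\ell-1$ digits agree. Hence
$$\|\Lambda(u_i)-\Lambda(\bar u)\|_\infty\le2^{b(\ell_0-\ell+1)}=\frac{\rho_\ell^2}{4\kappa^2}\le\frac{\|z_i^s-\bar z^s\|^2}{4T^2\kappa^2}.$$
If there is no such level, the left side is zero. Averaging over $i$ shows that the averaged integers are within $1/4$ of $\Lambda(\bar u)$.

As $n\to\infty$, the noise on all these averages is below $1/4$ with probability tending to one. Rounding then recovers the cell of $\bar u$. Since $\|\bar z^s\|_\infty\le T/4$ and $\Delta<T/4$, no wraparound occurs. Thus $\|\tilde z^s-\bar z^s\|_\infty\le\Delta$.

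**Step 3: The other blocks are repaired.** We follow the null space argument of [21]. Write $y=A\bar z+\chi$, where $\mathbb E\|\chi\|^2\le2dk/(n\mu)^2$. The point $z^\circ=\bar z+A^\top\chi$ satisfies $Az^\circ=y$. Put $e=\hat z-z^\circ\in\ker A$ and $f=z^\circ-\tilde z$. By Theorem 2,
$$\|e_{\mathcal S}\|_1\le\sqrt{|\mathcal S|}\,\|e\|\le\|e\|_1/4.$$
Minimality of $\hat z$ gives $\|f+e\|_1\le\|f\|_1$, and hence $\|e\|_1-2\|e_{\mathcal S}\|_1\le2\|f_{\mathcal S^c}\|_1$. So $\|e\|_1\le4\|f_{\mathcal S^c}\|_1$. Using Theorem 2 again,
$$\|e\|\le4C_0\|f_{\mathcal S^c}\|\le4C_0\big(\sqrt d\,\Delta+\|\chi\|\big).$$
Therefore
$$\|\hat x-\bar x\|\le4C_0\Delta+(4C_0+1)\|\chi\|/\sqrt d.$$

On the exceptional events, the squared error is at most $4$. All estimates are uniform over inputs with $\operatorname{var}(x)\le\kappa^2$. Letting $n\to\infty$ and then $d\to\infty$ gives
$$R(p,\kappa)\le16C_0^2\Delta^2=O\big(\kappa^{\min\{4q,2\}}\big).\qquad∎$$
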